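# Lossy Compression of Nonexpansive Radial Neural Networks: Matching Worst-Case Width Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The QR compression of radial neural networks is lossless, but the widths it produces grow with depth. We determine what is gained by allowing a uniform error $\varepsilon$. We treat *nonexpansive* networks, whose weight matrices have operator norm at most 1 and whose activation profiles are nonnegative, 1-Lipschitz, and zero at the origin. Such a network, with input dimension $n_0$ and hidden biases $b_i$, can be compressed to width $n_0+40\sum_i\min(1,|b_i|/\varepsilon)$ with its depth and activations unchanged. For bounded total bias, this width is independent of depth. When the output dimension is unrestricted, the excess over $n_0$ is optimal in the worst case, up to absolute multiplicative and additive constants. This holds for every input dimension and every prescribed sequence of bounds on the bias norms. For scalar outputs we prove a weaker polynomial lower bound, against norm-bounded networks with the same depth and activations.

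## 1 Introduction

A radial activation multiplies a vector by a scalar depending on its length, so it preserves every linear subspace. The paper *Model Compression via Symmetries of the Parameter Space* (Anonymous) exploits the orthogonal symmetry of these activations. It compresses a network with widths $(n_0,\dots,n_L)$, without changing its function, to the hidden widths

$$n_i^{\rm red}=\min(n_i,\ n_{i-1}^{\rm red}+1),\qquad n_0^{\rm red}=n_0.$$

That paper lists further width reductions and the effect of regularization as future directions.

The recursion charges one neuron for each bias vector, however small. A deep network may therefore retain about $L$ neurons per layer. We ask what a bias costs when an error $\varepsilon$ is allowed. Small biases cannot simply be deleted, since many of them may add up to a large effect. Truncating each layer separately introduces errors that accumulate with depth.

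The answer is that a bias $b$ costs on the order of $\min(1,|b|/\varepsilon)$ neurons. Define the *effective number of biases* by

$$N_\varepsilon=\sum_{i=1}^{L-1}\min\left(1,\frac{|b_i|}{\varepsilon}\right).$$

**Theorem 1.1** (Informal version of Theorems 4.1 and 4.3).

1. *Every nonexpansive radial network can be compressed to hidden widths at most $n_0+40N_\varepsilon$, with error at most $\varepsilon$ on all of $\mathbb R^{n_0}$.*
2. *Prescribe $n_0$, $\varepsilon$, and bounds on the bias norms, and compute $N_\varepsilon$ from these bounds. Some nonexpansive network obeying them, with output dimension at most $n_0+N_\varepsilon$, requires width $n_0+\lfloor cN_\varepsilon\rfloor-1$ in every radial $\varepsilon$-approximation of any depth. Here $c>0$ is absolute.*

In particular, if $\sum_{i<L}|b_i|\le B$, then width $n_0+40B/\varepsilon$ suffices at every depth. Our contributions are:

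1. A lossy compression algorithm for nonexpansive radial networks that reads only the weights and biases;
2. A matching worst-case lower bound for vector outputs;
3. A scalar-output lower bound of order $(B/\varepsilon)^{2/5}$, up to a logarithm, against norm-bounded networks with the same depth and activations;
4. Examples showing that shifted ReLU nearly attains the worst case, and that nonnegativity of the profiles is needed.

## 2 Related work

**Radial networks.** The lossless theorem also appears in Ganev, van Laarhoven & Walters (2021), and Ganev & Walters (2022) extend it to more general quivers. These are the closest earlier results. The former paper also proves bounded-width universal approximation. That construction uses the discontinuous Step-ReLU, a depth set by a covering number, and a width at least the output dimension. Our Lemma C.2 adapts its idea of sending selected inputs into fresh coordinate directions.

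**Approximate compression.** For pointwise activations, Arora et al. (2018) compress networks using noise stability. Golowich et al. (2018) and Barron & Klusowski (2018) obtain norm-based complexity bounds with little or no dependence on depth. Wang et al. (2025) and Wang, Wang & Ziyin (2026) reduce widths by matching moments or derivatives under analyticity assumptions. Our bound needs only Lipschitz continuity of the activations, is additive in the input dimension, and holds on the whole input space.

**Model reduction.** Projecting a dynamical system onto time-dependent subspaces is classical; see Sandberg & Rantzer (2004) for linear systems. We borrow three further ideas:

- Orthogonal truncation errors add in squares, as in Oseledets (2011).
- Truncations can be arranged in a tree, as in Himpe et al. (2018).
- Space can be allotted geometrically across levels, as in Karnin et al. (2016).

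Our lower bounds end with standard arguments about Kolmogorov widths (Pinkus, 1985) and covering numbers. The work lies in constructing the networks.

## 3 Nonexpansive radial networks

Proofs for this section are in Appendix B.

### 3.1 Definitions

A **profile** is a function $h:[0,\infty)\to\mathbb R$. In any dimension it defines the radial activation $a(v)=h(|v|)v/|v|$, with $a(0)=0$. A **radial network** has matrices $A_i\in\mathbb R^{n_i\times n_{i-1}}$, biases $b_i\in\mathbb R^{n_i}$, and profiles $h_i$, for $1\le i\le L$. It computes

$$u_0=x,\qquad z_i=A_iu_{i-1}+b_i,\qquad u_i=a_i(z_i),\qquad f(x)=u_L.$$

Layers $1,\dots,L-1$ are hidden. Vector norms are Euclidean, and matrix norms are operator norms.

**Definition 3.1.** A profile is **admissible** if it is nonnegative, 1-Lipschitz, and zero at $0$. A network is **nonexpansive** if all its profiles are admissible and all $\|A_i\|\le1$.

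Both examples in (Anonymous, Example 4.1) are admissible: squashing, $r^2/(1+r^2)$, and shifted ReLU, $\max(0,r-\tau)$, provided $\tau\ge0$. So are the identity and **clipping**, $\min(r,\varrho)$. Step-ReLU and the radial sigmoid are not.

**Lemma 3.2.** *An activation with admissible profile is 1-Lipschitz, and it multiplies each vector by a scalar in $[0,1]$.*

### 3.2 Compression along subspaces

Choose a subspace $S_i\subseteq\mathbb R^{n_i}$ for each hidden layer. Let the columns of $Q_i$ be an orthonormal basis of $S_i$, and let $Q_0$ and $Q_L$ be identity matrices. The **compression along $(S_i)$** has the original profiles and the parameters

$$\hat A_i=Q_i^{T}A_iQ_{i-1},\qquad \hat b_i=Q_i^{T}b_i.$$

Its hidden widths are $\dim S_i$, and no weight or bias norm increases. Write $\hat u_i$ for its features. Radial activations commute with linear isometric embeddings. Hence $Q_i\hat u_i$ is the feature of the original network modified by projecting orthogonally onto $S_j$ just before each hidden activation $a_j$.

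### 3.3 Tail sums of biases

For $j\le t$, put $A_{t,j}=A_t\cdots A_{j+1}$, with $A_{t,t}=I$. Define the **tail sums**

$$T_{j,t}=\sum_{m=j}^{t}A_{t,m}b_m,\qquad T_{t+1,t}=0.$$

**Lemma 3.3.** *In a nonexpansive network, for every input and all $s<t$,*

$$z_t\in\mathbb R\,A_{t,s}u_s+\operatorname{conv}\{T_{j,t}:s<j\le t\}.$$

The tail sums form a polygonal curve of length at most $\sum_{s<j\le t}|b_j|$. This curve depends on neither the input nor the activations.

## 4 Main theoretical results

### 4.1 The compression algorithm

**Theorem 4.1.** *For every nonexpansive radial network and every $\varepsilon>0$, Algorithm 1 produces subspaces with*

$$\dim S_i\le\min\left(n_i^{\rm red},\ n_0+40N_\varepsilon\right).$$

*The compression along them satisfies $|Q_i\hat u_i(x)-u_i(x)|\le\varepsilon$ for every layer $i$ and every $x\in\mathbb R^{n_0}$. In particular, $\sup_x|\hat f(x)-f(x)|\le\varepsilon$.*

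Give hidden layer $i$ the **mass** $\omega_i=\min(1,|b_i|/\varepsilon)$, and set

$$\kappa=\sum_{\ell\ge0}2^{-\ell/4},\qquad\text{so that }\kappa^2<40.$$

The algorithm marks a layer once its subspace is chosen. A **gap** is a maximal interval of unmarked hidden layers.

**Algorithm 1: Compression by bisection**

```
S_0 ← R^{n_0};  mark layer 0
for ℓ = 0, 1, 2, ... while a gap remains do
    θ ← 2^(−3ℓ/4) / κ
    for each gap {s+1, ..., s'} present at the start of round ℓ do
        t ← first layer of the gap with ω_{s+1} + ... + ω_t ≥ (mass of gap)/2
        S_t ← A_{t,s} S_s;   σ ← 0
        for j = t down to s+1 do
            σ ← σ + ω_j
            if σ ≥ θ then { S_t ← S_t + span(T_{j,t});  σ ← 0 }
        mark layer t
return the compression along (S_i)
```

The algorithm uses no data, and its subspaces work for all admissible profiles at once. Round $\ell$ inserts up to $2^\ell$ projections, but their errors combine with a factor of only $2^{\ell/2}$. Each gap has at most a $2^{-\ell}$ share of the total mass. The difference between these two rates lets both the errors and the added dimensions decay geometrically.

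A rescaling removes the normalization of the weights.

**Corollary 4.2.** *Suppose each $h_i$ is nonnegative, zero at $0$, and $K_i$-Lipschitz, and that $\|A_i\|\le\alpha_i$, where $K_i,\alpha_i>0$. The width and output-error bounds of Theorem 4.1 hold with $|b_i|$ replaced by $K_i|b_i|\prod_{j>i}K_j\alpha_j$ in $N_\varepsilon$.*

### 4.2 A matching lower bound

Say that a linear subspace **$\varepsilon$-captures** a set if every point of the set is within distance $\varepsilon$ of it. The outputs of any radial network lie in the column space of $[b_L\ A_L]$, which has dimension at most $n_{L-1}+1$. A lower bound on capturing subspaces therefore applies to approximating networks with arbitrary depth, weights, and profiles.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following property. Let $n_0\ge1$, $L\ge2$, $\varepsilon>0$, and $\beta_1,\dots,\beta_{L-1}\ge0$. Put $N=\sum_i\min(1,\beta_i/\varepsilon)$. There is a nonexpansive network with $L$ layers, input dimension $n_0$, hidden biases $|b_i|\le\beta_i$, and $n_L\le n_0+N$, such that every subspace that $\varepsilon$-captures*

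$$\{f(x):|x|\le C\varepsilon(1+N)\}$$

*has dimension at least $n_0+\lfloor cN\rfloor$. If $n_0\ge16\ln(1+N)$, only the identity and one clipping profile are needed.*

This determines how much compression a norm constraint on the biases guarantees.

**Corollary 4.4.** *Let $1\le p<\infty$. Consider nonexpansive networks with $L\ge2$ layers, unrestricted output dimension, and $\sum_{i<L}|b_i|^p\le B^p$. Up to an additive constant, the worst-case width needed for uniform error $\varepsilon$ is*

$$n_0+\Theta\left(\min\{L,\ L^{1-1/p}B/\varepsilon\}\right).$$

The upper bound follows from Theorem 4.1 and Hölder's inequality. For the lower bound, take $\beta_i=B(L-1)^{-1/p}$ in Theorem 4.3. Thus an $\ell^1$ constraint removes the dependence on depth, and an $\ell^2$ constraint reduces it from $L$ to $\sqrt L$.

### 4.3 Scalar outputs

Theorem 4.3 uses many output coordinates. With a single output, a polynomial dependence on $B/\varepsilon$ remains necessary within a class that contains all compressions along subspaces.

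**Theorem 4.5.** *There is an absolute $c>0$ such that the following holds for all large $k$, with $L=3k+1$ and $\varepsilon=cL^{-3/2}$. Some nonexpansive network with $L$ layers, $n_0=O(\log L)$, $n_L=1$, and all $|b_i|\le3$ has this property. Every nonexpansive network with the same depth and profiles, and bias norms at most $L$, that approximates it within $\varepsilon$ on $\{|x|\le2\}$ has a hidden layer of width at least $cL/\sqrt{\log L}$.*

With the bias budget $B=3L$, this width is $\Omega\big((B/\varepsilon)^{2/5}/\sqrt{\log(B/\varepsilon)}\big)$. It is also within a factor $O(\sqrt{\log L})$ of the lossless width.

## 5 Examples

### 5.1 Shifted ReLU

This example has one input and uses the same shifted ReLU in every hidden layer. It requires width $\Omega\big((B/\varepsilon)/\log(B/\varepsilon)\big)$, where $B$ is the total hidden bias norm.

Let $H_k=\sum_{j\le k}1/j$ and $\tau=1/(4H_k)$. Take orthonormal vectors $e_0,\dots,e_k$, and put $c_0=0$ and $c_j=je_0+e_j$ for $j\ge1$. Use $k$ hidden layers with profile $\max(0,r-\tau)$. Set $A_1x=xe_0$, $A_j=I$ for $j>1$, and $b_j=c_{j-1}-c_j$, so $|b_j|\le\sqrt3$.

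Put $y_0=xe_0$ and $y_j=u_j+c_j$. Then $z_j=y_{j-1}-c_j$ has norm at least 1, because $y_{j-1}$ has no $e_j$ component. Hence

$$y_j=(1-\mu_j)y_{j-1}+\mu_jc_j,\qquad \mu_j=\tau/|z_j|,\qquad |y_j-y_{j-1}|=\tau.$$

An affine output layer returns the projection $f(x)$ of $y_k$ onto $\operatorname{span}(e_1,\dots,e_k)$. Its $l$-th coordinate is $\mu_l\prod_{m>l}(1-\mu_m)$.

By the intermediate value theorem, some input $x_j$ makes the $e_0$ coordinate of $y_{j-1}$ equal to $j$. The rest of $y_{j-1}$ lies in $\operatorname{conv}(0,e_1,\dots,e_{j-1})$. So for this input, $|z_j|\le\sqrt2$ and $|z_l|\ge(1-\tau)|l-j|\ge\frac34|l-j|$. Consequently,

$$\langle f(x_j),e_j\rangle\ge\frac{\tau}{\sqrt2}\left(1-\tfrac43\tau H_k\right)\ge0.47\tau,\qquad |f(x_j)|^2\le\tau^2\left(1+\tfrac{32}{9}\cdot\tfrac{\pi^2}{6}\right)\le7\tau^2.$$

Let $\varepsilon=\tau/5$, and let $P$ project onto a $w$-dimensional subspace that $\varepsilon$-captures these outputs. Since $\sum_j|Pe_j|^2=w$, Cauchy–Schwarz gives

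$$0.27k\tau\le\sum_j\langle f(x_j),Pe_j\rangle\le\tau\sqrt{7kw}.$$

Thus $w\ge k/100$, while $B/\varepsilon=\Theta(k\log k)$.

### 5.2 Profiles that change sign

Without nonnegativity, the width needed on the whole input space can be quadratic in $N_\varepsilon$.

Keep the matrices above, take $b_j=e_j$, and output the projection of $u_k$ onto $\operatorname{span}(e_1,\dots,e_k)$. List the sign vectors in $\{\pm1\}^k$ as $\sigma^1,\dots,\sigma^{2^k}$. For a large $\Lambda$, define

$$h_j(r)=\sigma^m_j\min(r-\Lambda^m,\ \Lambda^{m+1}-r)\qquad\text{for }r\in[\Lambda^m,\Lambda^{m+1}],\ 1\le m\le 2^k,$$

and $h_j=0$ elsewhere. These profiles are 1-Lipschitz.

On the input $x_m=\Lambda^{m+1}/4$, every $|z_j|$ stays within $k(1+\Lambda^m)$ of $x_m$. As $\Lambda\to\infty$, the scalar applied in layer $j$ therefore tends to $\sigma_j^m$. The outputs approach all vertices of $\{\pm1\}^k$.

Take $\varepsilon=\sqrt k/4$, so $N_\varepsilon\le4\sqrt k$. For large $\Lambda$, a capturing subspace of dimension $w$ is within $\sqrt k/2$ of every vertex. The mean squared distance of the vertices from it is $k-w$. Hence $w\ge3k/4\ge3N_\varepsilon^2/64$.

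## 6 Conclusions and future work

For nonexpansive radial networks with unrestricted output dimension, $N_\varepsilon$ determines the worst-case excess width up to constants. The improvement over lossless compression matters when most biases are small compared with $\varepsilon$. For expansive layers, the products in Corollary 4.2 can erase it.

Two gaps remain. For scalar outputs, in the setting of Theorem 4.5, the optimal exponent of $B/\varepsilon$ lies between $2/5$ and $1$. For shifted ReLU alone, the bounds in terms of $B/\varepsilon$ differ by a logarithm. We have not treated skip connections or training dynamics.

## References

Anonymous. Model compression via symmetries of the parameter space. Manuscript under double-blind review.

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.

A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. *arXiv:1809.03090*, 2018.

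I. Ganev, T. van Laarhoven, and R. Walters. Universal approximation and model compression for radial neural networks. *arXiv:2107.02550*, 2021.

I. Ganev and R. Walters. Quiver neural networks. *arXiv:2207.12773*, 2022.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

C. Himpe, T. Leibner, and S. Rave. Hierarchical approximate proper orthogonal decomposition. *SIAM Journal on Scientific Computing*, 40(5), 2018.

Z. Karnin, K. Lang, and E. Liberty. Optimal quantile approximation in streams. *FOCS*, 2016.

I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

A. Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

H. Sandberg and A. Rantzer. Balanced truncation of linear time-varying systems. *IEEE Transactions on Automatic Control*, 49(2), 2004.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

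H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang, and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. *arXiv:2510.00504*, 2025.

H.-Y. Wang, M. Wang, and L. Ziyin. Width-independent compressibility of deep neural networks. *arXiv:2608.21752*, 2026.

## A Organization of appendices

Appendix B proves the lemmas of Section 3 and the upper bounds. Appendix C proves Theorem 4.3, and Appendix D proves Theorem 4.5. All implied constants are absolute.

## B The upper bound

*Proof of Lemma 3.2.* Admissibility gives $0\le h(r)\le r$, which is the second claim. If $v,w$ have lengths $r,s$ and angle $\varphi$, then

$$|a(v)-a(w)|^2=(h(r)-h(s))^2+2h(r)h(s)(1-\cos\varphi)\le(r-s)^2+2rs(1-\cos\varphi)=|v-w|^2.\qquad\square$$

*Proof of Lemma 3.3.* The case $t=s+1$ is immediate. Suppose $z_t=\gamma A_{t,s}u_s+y$, with $y$ in the stated convex hull. Write $u_t=\lambda z_t$ with $\lambda\in[0,1]$. Then

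$$z_{t+1}=\lambda\gamma A_{t+1,s}u_s+\lambda(A_{t+1}y+b_{t+1})+(1-\lambda)b_{t+1}.$$

The affine map $y\mapsto A_{t+1}y+b_{t+1}$ sends $T_{j,t}$ to $T_{j,t+1}$, and $b_{t+1}=T_{t+1,t+1}$. This completes the induction. $\square$

*Proof of Theorem 4.1.* Write $\theta_\ell=2^{-3\ell/4}/\kappa<1$. Marking $t$ splits its gap into at most two gaps, each with at most half the mass. At the start of round $\ell$ there are thus at most $2^\ell$ gaps, each of mass at most $2^{-\ell}N_\varepsilon$. Every round marks a layer, so the algorithm terminates.

**Widths.** Each selected tail sum uses mass at least $\theta_\ell$ from its gap. Hence

$$\dim S_t\le\dim S_s+2^{-\ell}N_\varepsilon/\theta_\ell=\dim S_s+\kappa2^{-\ell/4}N_\varepsilon.$$

Layer $s$ is either layer 0 or was marked in an earlier round. Induction on the round gives $\dim S_t\le n_0+\kappa^2N_\varepsilon$.

Next define $R_0=\mathbb R^{n_0}$ and $R_i=A_iR_{i-1}+\mathbb Rb_i$. The same induction gives $S_i\subseteq R_i$, and $\dim R_i\le n_i^{\rm red}$.

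**One projection.** Let $z_i^\ell,u_i^\ell$ denote the features when projections are inserted only at the layers marked before round $\ell$. Suppose round $\ell$ marks $t$ in the gap beginning at $s+1$. We claim that for every input,

$$\operatorname{dist}(z_t^\ell,S_t)\le\varepsilon\theta_\ell.\tag{B.1}$$

If $T_{j,t}$ is not selected, let $j'$ be the smallest selected index above $j$, or $t+1$ if there is none. Then $\omega_j+\dots+\omega_{j'-1}<\theta_\ell<1$. Each of these masses therefore equals $|b_m|/\varepsilon$, and

$$|T_{j,t}-T_{j',t}|\le\sum_{m=j}^{j'-1}|b_m|<\varepsilon\theta_\ell.$$

So all tail sums with $s<j\le t$, and their convex combinations, lie within $\varepsilon\theta_\ell$ of $S_t$.

At this stage $u_s^\ell\in S_s$, and layers $s+1,\dots,t$ carry no projections. Since $A_{t,s}S_s\subseteq S_t$, Lemma 3.3 proves (B.1).

**One round.** Put $\Delta_i=|u_i^{\ell+1}-u_i^\ell|$, so $\Delta_0=0$. If layer $i$ is not marked in round $\ell$, the two networks apply the same 1-Lipschitz map there, and $\Delta_i\le\Delta_{i-1}$.

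If $t$ is marked in this round, let $P_t$ be the projection onto $S_t$. Then

$$z_t^{\ell+1}-z_t^\ell=P_tA_t(u_{t-1}^{\ell+1}-u_{t-1}^\ell)-(I-P_t)z_t^\ell.$$

The two terms are orthogonal. Lemma 3.2 and (B.1) give $\Delta_t^2\le\Delta_{t-1}^2+\varepsilon^2\theta_\ell^2$. At most $2^\ell$ layers are marked in the round, so for every $i$,

$$\Delta_i\le2^{\ell/2}\varepsilon\theta_\ell=\varepsilon2^{-\ell/4}/\kappa.$$

Summing over rounds bounds the error at every layer by $\varepsilon$. By Section 3.2, the features after the last round are $Q_i\hat u_i$. $\square$

*Proof of Corollary 4.2.* Put $\Gamma_i=\prod_{j>i}K_j\alpha_j$. The vectors $\Gamma_iu_i$ are the features of the nonexpansive network with matrices $A_i/\alpha_i$, biases $K_i\Gamma_ib_i$, and profiles $r\mapsto\Gamma_ih_i(r/(K_i\Gamma_i))$. Apply Theorem 4.1 to it and undo the rescaling, which commutes with compression along subspaces. The output is unscaled because $\Gamma_L=1$. $\square$

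## C The lower bound

### C.1 Programs

A **program** is a composition of *moves*. A move is a linear map of norm at most 1, a translation, or an activation with admissible profile. The **cost** of a program is its number of moves plus the total length of its translations.

Programs are 1-Lipschitz, so approximation errors add under composition. If $F$ is a program and $s>0$, then $x\mapsto sF(x/s)$ is a program with translations $s$ times as long.

**Lemma C.1.** *In the setting of Theorem 4.3, let $F$ have cost at most $N/200$. Then $x\mapsto100\varepsilon F(x/(100\varepsilon))$ is computed by a nonexpansive network with $L$ layers and hidden biases $|b_i|\le\beta_i$.*

*Proof.* Split the rescaled translations into pieces of length at most $\varepsilon$. This leaves at most $N/2$ moves.

Scan the hidden layers in order, closing a group whenever its sum of $\min(1,\beta_i/\varepsilon)$ reaches 1. Each group has sum below 2, and the remainder has sum below 1. There are therefore at least $\lfloor N/2\rfloor$ groups, each with $\sum\beta_i\ge\varepsilon$.

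Assign each move to its own group, in order. A translation is distributed among the group's biases in proportion to $\beta_i$. Any other move uses one layer. All remaining matrices and profiles are identities, and all remaining biases are zero. $\square$

### C.2 Creating new directions

Let $\Phi_{p,\varrho}$ translate by $p$, clip at radius $\varrho$, and translate by $-p$. It fixes $y$ if $|y+p|\le\varrho$. Otherwise,

$$\Phi_{p,\varrho}(y)=\lambda y-(1-\lambda)p,\qquad\lambda=\varrho/|y+p|.\tag{C.1}$$

**Lemma C.2.** *Let $v_1,\dots,v_k\in\mathbb R^d$ be unit vectors with pairwise inner products at most $3/4$. There is a program $G:\mathbb R^d\to\mathbb R^d\oplus\mathbb R^k$ of cost at most $7k$ such that:*

1. *A subspace that $\frac1{100}$-captures $\{G(x):|x|\le1\}$ has dimension at least $d+k/2$.*
2. *A subspace that $\frac1{50}$-captures $\{G(v_1),\dots,G(v_k)\}$ has dimension at least $k/2$.*

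*Proof.* Let $e_j$ be the standard basis of $\mathbb R^k$, and set $p_j=v_j+e_j$ and $\varrho^2=9/2$. Let $G$ be the inclusion followed by $\Phi_{p_1,\varrho},\dots,\Phi_{p_k,\varrho}$. Its cost is $1+k(3+2\sqrt2)\le7k$.

Step $j$ fixes every $y$ with $|y|\le1$ and $\langle y,p_j\rangle\le3/4$. Thus $G(x)=x$ for $|x|\le3/4$, and $v_j$ is fixed until step $j$. There $|v_j+p_j|^2=5$, so $v_j$ becomes

$$w_j=(2\lambda-1)v_j-(1-\lambda)e_j,\qquad\lambda=\sqrt{9/10}.$$

We have $|w_j|\le1$ and $\langle w_j,p_l\rangle\le3/4$ for $l\ne j$. Hence $G(v_j)=w_j$. Note that $1-\lambda>1/20$.

For (1), let $V$ be a capturing subspace and let $\Pi$ project onto $V^\perp$. Then $|\Pi x|\le|x|/75$ on $\mathbb R^d$, and

$$|\Pi e_j|\le20\left(\tfrac1{100}+\tfrac1{75}\right)<\tfrac12.$$

The squared singular values of $\Pi|_{\mathbb R^k}$ sum to at most $k/4$. So $\|\Pi|_E\|^2\le1/2$ on some $E\subseteq\mathbb R^k$ of dimension at least $k/2$. On $\mathbb R^d\oplus E$, the squared norm of $\Pi$ is at most $75^{-2}+1/2<1$. Projection onto $V$ is therefore injective on this space.

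For (2), let $V'$ be the projection of the capturing subspace to $\mathbb R^k$. Then $\operatorname{dist}(e_j,V')\le2/5$, so $\dim V'=\sum_j|P_{V'}e_j|^2\ge21k/25$. $\square$

If $d\ge16\ln k$, then $\mathbb R^d$ contains $k$ unit vectors with pairwise inner products at most $1/2$. Indeed, two random normalized sign vectors violate this bound with probability at most $e^{-d/8}$, by Hoeffding's inequality. A union bound over pairs applies.

For smaller input dimension, the network must produce such vectors itself, at cost $O(k)$.

### C.3 Producing separated vectors from one input

**Lemma C.3.** *Let $r\ge1$ and $0<\eta\le1$, and let $g_1,\dots,g_\nu:\mathbb R\to[-r,r]$ be 1-Lipschitz. A program of cost $O(\nu^2r^2/\eta)$ approximates the map*

$$(y,w)\mapsto\left(g_1(y)/\sqrt\nu,\ \dots,\ g_\nu(y)/\sqrt\nu,\ w\right)$$

*within $\eta$, for all scalars $|y|\le r$ and vectors $|w|\le r$.*

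*Proof.* First take $\nu=1$, write $g=g_1$, and set $R=8r^2/\eta$. Translate by $(R,0)$, apply the admissible profile

$$h(s)=\min\{s,\ R-2r+g(s-R)\},$$

and translate by $(2r-R,0)$.

For $s=|(R+y,w)|$ we have $0\le s-(R+y)\le r^2/R$. Since $s\ge R-r$, the second term attains the minimum. Thus $h(s)$ is within $r^2/R$ of $R-2r+g(y)$. The first activated coordinate, $h(s)(R+y)/s$, is within $r^2/R$ of $h(s)$.

The vector $w$ changes by $(s-h(s))|w|/s$. This is at most $6r^2/R$, because $s-h(s)\le17r/4$ and $s\ge3R/4$. The total error is at most $8r^2/R=\eta$, and the cost is $O(R)$.

For general $\nu$, first apply the isometry $y\mapsto(y,\dots,y)/\sqrt\nu$. Then treat coordinate $t$ as above, with the function $y'\mapsto g_t(\sqrt\nu y')/\sqrt\nu$ and accuracy $\eta/\nu$. The ideal intermediate points have norm at most $2r$. Each of the $\nu$ steps therefore costs $O(\nu r^2/\eta)$. $\square$

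**Lemma C.4.** *Let $m\ge2$ be a power of two, and let $k=m^4$. There are unit vectors $v_1,\dots,v_k\in\mathbb R^{4m}$ with pairwise inner products at most $3/4$, a program $F:\mathbb R\to\mathbb R^{4m}$ of cost $O(k)$, and inputs $|x_j|=O(k)$, such that $|F(x_j)-v_j|\le1/100$.*

*Proof.* Put $\eta=1/1000$ and $M=m^2$.

**From a line to a square.** Let $R=10M^2/\eta$. Send $x$ to $(x,2M)$, apply the admissible profile

$$h(s)=\min\{s,\ R+\operatorname{dist}(s-R,2M\mathbb Z)\},$$

and translate by $(-R,-M)$. This costs $O(k)$.

Given $(p,q)\in[0,M]^2$, put $s_0=2MR/(M+q)\in[R,2R]$. Choose $s\in[s_0,s_0+2M]$ with $h(s)=R+p$, and take $x=\sqrt{s^2-4M^2}\le3R$. The activated point is $(R+p)(x,2M)/s$. Its first coordinate differs from $R+p$ by at most $s-x\le4M^2/R$. Its second differs from $M+q$ by

$$2M\left|\frac{R+p}{s}-\frac R{s_0}\right|\le\frac{6M^2}{R}.$$

So the program comes within $\eta$ of every point of $[0,M]^2$.

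**From two coordinates to four.** Enumerate $\{0,\dots,m-1\}^2$ as $(g_1(y),g_2(y))$, for $y=0,\dots,M-1$, with consecutive points adjacent. Extend $g_1,g_2$ piecewise linearly, and by constants outside this range.

Apply Lemma C.3 to each of the two coordinates, with $\nu=2$ and $r=M$. This costs $O(k)$. The program now comes within $3\eta$ of every point of $2^{-1/2}\{0,\dots,m-1\}^4$.

**From coordinates to orthogonal vectors.** Let $H$ be an $m\times m$ Hadamard matrix, with rows indexed by $0,\dots,m-1$. The values $g_t(a/\sqrt2)=H_{at}/(2\sqrt2)$ extend to 1-Lipschitz functions bounded by 1.

Apply Lemma C.3 to each of the four coordinates, with $\nu=m$ and $r=2m$. This again costs $O(k)$. The ideal map sends the $m$ possible values of a coordinate to orthogonal vectors of length $1/(2\sqrt2)$.

We obtain $m^4$ ideal vectors of length $1/\sqrt2$, with pairwise inner products at most $3/8$. Each is reached within $7\eta$. Rescaling the program by $\sqrt2$ finishes the proof. $\square$

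### C.4 Proof of Theorem 4.3

Let $k=m^4$, where $m\ge8$ is a power of two. We construct a program on $\mathbb R^{n_0}$ whose outputs cannot be $\frac1{100}$-captured in dimension below $n_0+k/4$.

- If $n_0\ge16\ln k$, use Lemma C.2(1) with $d=n_0$.
- Otherwise, project onto the first input coordinate and apply $G\circ F$, from Lemmas C.2 and C.4. A subspace that $\frac1{100}$-captures its outputs also $\frac1{50}$-captures the $G(v_j)$. Its dimension is at least $k/2\ge n_0+k/4$, because $16\ln k\le k/4$ for $k\ge2^{12}$.

In both cases, the inputs used have norm $O(k)$ and the output dimension is at most $n_0+2k$. The cost is at most $C_1k$ for an absolute $C_1\ge1$.

Choose the largest such $k$ with $200C_1k\le N$, and apply Lemma C.1. Consecutive values of $k$ differ by a factor of 16, so $k/4\ge N/(12800C_1)$. If $n_0\ge16\ln(1+N)$, the first case applies, and it uses one clipping profile.

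If no such $k$ exists, then $N$ is bounded by an absolute constant. Choose $c$ small enough that $\lfloor cN\rfloor=0$ in this range. The identity network then suffices, since no proper subspace $\varepsilon$-captures the ball of radius $2\varepsilon$. $\square$

## D Proof of Theorem 4.5

We build $2^{\Omega(k^3)}$ separated functions and then count narrow networks.

Let $d=\lceil16\ln k\rceil$. Choose unit vectors $v_1,\dots,v_k\in\mathbb R^d$ with pairwise inner products at most $1/2$. Write $v_j,v'_j,v''_j$ for their copies in the three summands of $\mathbb R^{3d}$. The test inputs are $x_{abc}=v_a+v'_b+v''_c$, of norm $\sqrt3$. Adjoin orthonormal directions $e_0,e_1,\dots,e_k,e'_1,\dots,e'_k$.

**Recording $a$ and $b$.** Suppose the current states have a common norm $R$ and the form $y=\gamma v_a+w$. Here $\gamma>0$ is common to all states, and $w$ is orthogonal to all $v_j$ and $e_j$. Apply $\Phi_{v_j+e_j,\varrho}$ for $j=1,\dots,k$, with $\varrho^2=R^2+2+\gamma$.

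The steps before $a$ fix $y$. Step $a$ acts by (C.1), with $\lambda^2=\varrho^2/(\varrho^2+\gamma)$. Therefore

$$0<1-\lambda\le1-\lambda^2\le\frac{\gamma}{2+2\gamma}.\tag{D.1}$$

The new coefficient of $v_a$ is $\gamma-(1-\lambda)(1+\gamma)$, which lies in $[0,\gamma]$. The norm does not increase, since the step is 1-Lipschitz and fixes 0. So all later steps fix the state.

Run this pass on the inputs $x_{abc}$, and then run the corresponding pass with $v'_j,e'_j$. The coefficients of $v''_c$, $e_a$, and $e'_b$ are now nonzero absolute constants. A diagonal contraction, independent of $a,b,c$, gives the states

$$\gamma v''_c+\xi,\qquad\xi=\alpha(e_a+e'_b),$$

where $\gamma,\alpha>0$ are absolute constants and $|\xi|^2\le\gamma/2$.

**Reading a table of signs.** For an absolute $K$, at least half of all $k\times k$ sign matrices have norm at most $K\sqrt k$ (Vershynin, 2018, Theorem 4.4.5). Choose any such matrices $\Sigma_1,\dots,\Sigma_k$. On the span of $e_1,\dots,e_k,e'_1,\dots,e'_k$, define $D_0=I$ and

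$$D_j=\left(I+\frac1{Kk^{3/2}}\begin{bmatrix}0&\Sigma_j\\\Sigma_j^T&0\end{bmatrix}\right)^{1/2}.$$

The eigenvalues of $D_j^2$ lie in $[1-1/k,1+1/k]$, so $(1-1/k)D_jD_{j-1}^{-1}$ has norm at most 1.

At step $j$ of a third pass, apply this map, extended by the identity on the other coordinates. Then apply $\Phi_{v''_j+e_0,\varrho}$ with $\varrho^2=\gamma^2+2+3\gamma/2$. Until the first clipping, the component $\xi$ has become $\xi_j=(1-1/k)^jD_j\xi$, and the squared norm being tested is

$$\gamma^2+2+2\gamma\langle v_c,v_j\rangle+|\xi_j|^2.$$

Since $|\xi_j|^2\le\gamma/2$, the first clipping occurs at $j=c$, with

$$\lambda=\frac{\varrho}{\sqrt{\gamma^2+2+2\gamma+|\xi_c|^2}},\qquad|\xi_c|^2=2\alpha^2\left(1-\frac1k\right)^{2c}\left(1+\frac{(\Sigma_c)_{ab}}{Kk^{3/2}}\right).$$

Inequality (D.1) holds again, so the new coefficient $\gamma'$ of $v''_c$ lies in $[0,\gamma]$. At any later step $j$, the tested squared norm is at most $|\gamma'v_c+v_j|^2+\lambda^2+\gamma/2\le\varrho^2$. No further clipping occurs.

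Output the $e_0$ coordinate, which equals $\lambda-1$. Since $(1-1/k)^{2c}\ge1/16$, changing the sign $(\Sigma_c)_{ab}$ changes the output at $x_{abc}$ by at least $c_1k^{-3/2}$, for an absolute $c_1>0$.

Merging adjacent affine moves gives a nonexpansive network with $3k$ clipping layers and an affine output layer. Its biases have norm at most $2\sqrt2$, and its profiles do not depend on the $\Sigma_j$. We have at least $2^{k(k^2-1)}$ such networks. If the constant in the theorem is small enough, their functions are pairwise more than $3\varepsilon$ apart on the test inputs.

**Counting.** Suppose each of them has an approximant of the allowed kind with hidden widths at most $w$. We may assume $3d\le w\le k$, since for large $k$ the claimed bound lies in this range. Pad the approximants with zeros to width $w$. Each then has at most $Lw(w+1)$ parameters, all in $[-L,L]$.

On $\{|x|\le2\}$, their features have norm at most $2+L^2$. If the parameters of two approximants differ entrywise by at most $\zeta$, nonexpansiveness bounds the difference of their outputs by $Lw\zeta(3+L^2)$.

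Take $\zeta=\varepsilon/(Lw(3+L^2))$, and partition the parameter cube into cells of side at most $\zeta$. There are $\exp(O(kw^2\log k))$ cells. Approximants of two different networks in our family cannot share a cell, since those networks would then be within $3\varepsilon$. Therefore $kw^2\log k=\Omega(k^3)$, which gives $w=\Omega(L/\sqrt{\log L})$. $\square$
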